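# Resumable Attribution for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated Gradients can be stopped at any point of its path and restarted with that point as the baseline. The two attributions then add up to the original one. We ask which attribution methods can be resumed in this way. Besides standard axioms, we assume that ignored features have no effect on the attributions of others, and that both factors of a product receive credit. With at least three features there are exactly three resumable methods, up to the scale on which each feature is measured: Integrated Gradients, the serial method, and the reverse of the serial method. Only Integrated Gradients changes sign when input and baseline are exchanged. This explains the straight line without assuming symmetry, translation invariance or scale invariance. The result fails for two features. We also classify the resumable methods that preserve symmetry, for inputs that dominate their baselines.

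## 1. Motivation and Summary of Results

We study attribution methods whose work can be interrupted and taken up again from a new baseline.

**Definition 1.** Let $A_F(x,x')\in\mathbb R^n$ be the attribution for a model $F$ at input $x$ and baseline $x'$. Let $B(x',x)$ be the box with opposite corners $x'$ and $x$. A point $z\in B(x',x)$ is a *waypoint* if
$$A_F(x,x')=A_F(z,x')+A_F(x,z)\qquad\text{for every model }F.$$
The method is *resumable* if, for all $x'$ and $x$, it has a waypoint at every $\ell_1$-distance $r\in[0,\|x-x'\|_1]$ from $x'$.

For instance, a large change in a risk score may be explained in two instalments. Resumability says that the first instalment can have any size, and that the accounts can still be made to agree feature by feature.

We cannot ask that every point be a waypoint. Take $F(y)=y_1y_2$, baseline $(0,0)$ and input $(1,1)$. Passing through $(1,0)$ credits everything to the second feature, and passing through $(0,1)$ credits everything to the first.

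Integrated Gradients (Sundararajan, Taly and Yan, 2017) is resumable, because a piece of a straight segment is a straight segment. Its authors justified the straight line by symmetry. Symmetry, however, only constrains features with equal values, and many curved paths preserve it (Lerma and Lucas, 2021). Later characterizations use axioms tied to the given coordinates, such as affine scale invariance or proportionality (Sundararajan and Najmi, 2020; Lundstrom and Razaviyayn, 2023). We show that the affine structure can be derived from resumability.

Section 2 states the axioms, and Section 3 describes three methods that satisfy them. Section 4 contains the results.

- With $n\ge3$ features, these three methods are the only ones (Theorem 1).
- Adding antisymmetry leaves Integrated Gradients, applied after a fixed monotone transformation of each feature (Corollary 1).
- If symmetry replaces our axiom on products, then for $x\ge x'$ the methods are exactly the layered combinations of the same three (Theorem 2).

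The closest earlier results concern the rationing of a resource (Moulin, 2000; Schlegel, 2026). In our terms, they treat paths whose shape depends only on $x-x'$, and they find a three-way split in that case. We allow arbitrary continuous dependence on both endpoints. Section 5 gives the comparison.

## 2. The Axioms

Feature $i$ ranges over an open interval $X_i$. The models form a linear space of continuously differentiable functions on $X_1\times\dots\times X_n$ that contains the polynomials. Attributions depend only on the function, so Implementation Invariance is built in. We write $A^i_F$ for the attribution to feature $i$.

**Basic axioms.** We use this name for the following five conditions.

- *Linearity:* $A_F$ is linear in $F$.
- *Completeness:* $\sum_iA^i_F(x,x')=F(x)-F(x')$.
- *Sensitivity(b):* if $F$ does not depend on feature $i$, then $A_F^i=0$.
- *Positivity:* if $(x_i-x_i')\,\partial_iF\ge0$ on $B(x',x)$ for every $i$, then all entries of $A_F(x,x')$ are nonnegative.
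- *Continuity:* for each $F$, the map $(x,x')\mapsto A_F(x,x')$ is continuous.

The first three come from Sundararajan et al. (2017). Positivity is the condition that Lundstrom, Huang and Razaviyayn (2022) added to characterize averages of monotone paths.

### 2.1 Axiom: Dummy Consistency

A method satisfies *Dummy Consistency* if, whenever $F$ does not depend on feature $k$, the vector $A_F(x,x')$ does not depend on $x_k$ or $x_k'$.

Sensitivity(b) gives an ignored feature no credit. This axiom also prevents it from moving credit between other features. It is adapted from cost sharing (Friedman, 2004).

### 2.2 Axiom: Sensitivity(c)

A method satisfies *Sensitivity(c)* if, whenever $i\ne j$, $x_i\ne x_i'$ and $x_j\ne x'_j$, both features receive nonzero attribution for the model
$$F(y)=(y_i-x_i')(y_j-x_j').$$

Resetting either feature to its baseline erases this prediction, so neither should be reported as irrelevant. The axiom does not prescribe the sizes of the shares.

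## 3. Three Resumable Methods

Order $B(x',x)$ coordinatewise, in the direction from $x'$ to $x$. A *monotone path* is a totally ordered subset of the box with one point at each $\ell_1$-distance $r\in[0,\|x-x'\|_1]$ from $x'$. It is a Lipschitz curve in $r$. Any point of the box that is comparable with all points of the path lies on it.

A *path method* selects a monotone path $\Gamma(x',x)$ for each pair and sets
$$A^i_F(x,x')=\int_{\Gamma(x',x)}\partial_iF\,dy_i .$$

A *scale* on an interval is a continuous, strictly increasing real function. Fix two scales $u_i^+,u_i^-$ on each $X_i$, one for each direction of change. Given $x'$ and $x$, put $u_i=u_i^+$ if $x_i\ge x_i'$, and $u_i=-u_i^-$ otherwise. We define three *types* of path $\gamma$:

$$
\begin{aligned}
\text{straight:}\quad& u_i(\gamma_i(t))=(1-t)\,u_i(x_i')+t\,u_i(x_i), && t\in[0,1],\\
\text{serial:}\quad& u_i(\gamma_i(t))=\min\{u_i(x_i')+t,\ u_i(x_i)\}, && t\in[0,\infty],\\
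\text{reverse serial:}\quad& u_i(\gamma_i(t))=\max\{u_i(x_i)+t,\ u_i(x_i')\}, && t\in[-\infty,0].
\end{aligned}\tag{1}
$$

On a straight path the changing features start together and finish together. On a serial path they start together and move at equal speeds. On a reverse serial path they move at equal speeds and finish together. With identity scales, the first method is Integrated Gradients, and the second extends the serial method of Friedman and Moulin (1999).

**Proposition 1.** *The three methods are resumable and satisfy all the axioms of Section 2.*

*Proof.* The first four basic axioms hold for every path method. Each $\gamma$ in (1) has monotone coordinates and varies uniformly continuously with its endpoints on compact sets, so the Stieltjes integrals vary continuously. A subarc is the path of the same type between its own endpoints, which gives resumability. The formula for $\gamma_i$ involves no other feature, which gives Dummy Consistency. Any two changing features move simultaneously for some time, which gives Sensitivity(c). ∎

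## 4. Uniqueness of the Three Methods

We proceed in two steps. First we show that a resumable method follows a single path. Then we determine which paths can occur.

### 4.1 Resumable Methods Are Path Methods

**Proposition 2.** *A resumable method that satisfies the basic axioms is a path method. The path $\Gamma(x',x)$ is unique and equals the set of waypoints. Each of its subarcs is the path selected for the endpoints of that subarc.*

The proof is in Appendix A. In particular, averaging over different paths, as the Shapley–Shubik method does, destroys resumability.

### 4.2 The Classification

**Theorem 1.** *Let $n\ge3$. A method is resumable and satisfies the basic axioms, Dummy Consistency and Sensitivity(c) if and only if it is the straight, the serial or the reverse serial method for some scales $u_i^\pm$.*

The proof is in Appendix B. The type and the scales are fixed once, for all models, inputs and baselines.

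**Axiom: Antisymmetry.** Undoing a change should undo its attributions: $A_F(x',x)=-A_F(x,x')$.

**Corollary 1.** *Let $n\ge3$. The methods that satisfy Antisymmetry and the conditions of Theorem 1 are exactly the straight methods with $u_i^+=u_i^-$ for all $i$.*

When $u=(u_1^+,\dots,u_n^+)$ has a smooth inverse, this method is ordinary Integrated Gradients for the model $F\circ u^{-1}$, from $u(x')$ to $u(x)$.

**Remark 1.** The scales are the only remaining freedom. The axioms do not say whether an income should be interpolated in dollars or in log-dollars. They do force interpolation to be linear on some fixed scale.

**Remark 2.** The third feature is essential. The same happens in projective geometry, where Desargues' theorem follows from the incidence axioms in space but not in the plane. Appendix D gives a counter-example with two features. It also shows that resumability, Dummy Consistency and Sensitivity(c) are each needed.

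### 4.3 Symmetry-Preserving Methods

We now replace Sensitivity(c) by the symmetry axiom of Sundararajan et al. (2017). All features range over one interval $Y$. We consider methods defined for pairs $x'\le x$, as with a black baseline image, and impose the axioms on those pairs.

**Symmetry-Preserving.** If $F$ is unchanged by exchanging features $i$ and $j$, and $x_i=x_j$ and $x_i'=x_j'$, then $A^i_F(x,x')=A_F^j(x,x')$.

**Layered methods.** Choose a relatively closed set $Z\subseteq Y$ of levels. For each component $W$ of $Y\setminus Z$, choose a type and a scale $u_W$ on $W$, subject to two conditions.

- If $\inf W\in Z$ and the type is straight or serial, then $u_W$ is bounded below.
- If $\sup W\in Z$ and the type is straight or reverse serial, then $u_W$ is bounded above.

Let $\kappa(z)$ be the point whose $i$-th coordinate is the point of $[x_i',x_i]$ nearest to $z$. The path visits the points $\kappa(z)$, $z\in Z$, in increasing order. It goes from $\kappa(\inf W)$ to $\kappa(\sup W)$ by (1), with the type of $W$. Every feature that moves on this piece uses the scale $u_W$, extended to the ends of $W$ by its possibly infinite limits.

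**Theorem 2.** *Let $n\ge3$. A method on pairs $x'\le x$ is resumable and symmetry-preserving, and satisfies the basic axioms and Dummy Consistency, if and only if it is layered.*

The proof is in Appendix C. The case $Z=\emptyset$ gives the methods of Section 3 with a common scale. The case $Z=Y$ gives a *level sweep*, which always raises the lowest unfinished features. Every closed set occurs, including Cantor sets.

## 5. Other Related Work

A rationing rule assigns to each vector of claims a path of awards from zero to that vector. Translating the path for $x-x'$ so that it starts at $x'$ gives a path method. Resumability then corresponds to the axioms called composition up and composition down, and Dummy Consistency corresponds to consistency.

Moulin (2000) classified the rules with these properties that are also scale invariant. Chambers (2006) described the two-claimant rules without scale invariance and introduced the logarithmic-proportional rules. Schlegel (2026) removed scale invariance from the classification. He showed that a priority class of three or more claimants uses a log-exponential rule, weighted equal awards or weighted equal losses.

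All of these rules give translation-invariant paths. They are the cases of (1) with exponential or affine scales in the straight type, and affine scales in the other two. In our setting there is no given way to add displacements, and the main work is to construct one. Layered methods with $Z\neq\emptyset$ are never translation invariant.

The idea that consistency and composition can produce a scale goes back to Young (1988). The representation by measures in Appendix A follows Friedman and Moulin (1999) and Friedman (2004).

## 6. Conclusion

With three or more features, resumability and the axioms of Section 2 leave three methods, and antisymmetry selects Integrated Gradients. A proposal to bend its path must therefore amount to rescaling individual features, or give up one of these properties.

Our results concern continuously differentiable models and do not prescribe attributions at the kinks of a ReLU network. We have not classified the resumable methods that satisfy neither Sensitivity(c) nor symmetry. Theorem 2 also leaves open how rising and falling features may be interleaved.

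## A. Proof of Proposition 2

Reflect coordinates so that $x'\le x$, and write $B=B(x',x)$.

Suppose $(x_i-x_i')\partial_iF\ge0$ on $B$ for one index $i$. Adding a large multiple of $\sum_{j\ne i}y_j$ makes Positivity applicable and does not change $A^i_F$. Hence $A^i_F\ge0$. If $x_i=x_i'$, applying this to $\pm F$ gives $A_F^i=0$.

So $A^i_F$ is a positive linear functional of $\partial_iF|_B$. These derivatives include all polynomials. By the Riesz representation theorem there is a unique finite positive measure $\mu_i$ on $B$ with
$$A_F^i=\int\partial_iF\,d\mu_i .$$
Completeness and Sensitivity(b), applied to polynomials in $y_i$, show that the $i$-th marginal of $\mu_i$ is Lebesgue measure on $[x_i',x_i]$.

If $z$ is a waypoint, then $\mu_i$ is the sum of the measures for the two legs. Every point of its support is therefore comparable with $z$.

Any two waypoints $z,w$ are comparable. Indeed, if $z_i<w_i$, the support of $\mu_i$ contains a point $y$ with $z_i<y_i<w_i$, and then $z\le y\le w$. By resumability the waypoints form a monotone path $\Gamma$. Each $\mu_i$ is supported on $\Gamma$, since its support points are comparable with all of $\Gamma$.

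The path has a single point over all but countably many values of $y_i\in[x_i',x_i]$. The marginal condition therefore forces $\mu_i$ to be $dy_i$ along $\Gamma$. Thus $A$ is a path method. For $x\ne x'$, its path is determined as the support of $\sum_i\mu_i$.

For $z\in\Gamma$, the concatenation of $\Gamma(x',z)$ and $\Gamma(z,x)$ gives the same measures, so it equals $\Gamma$. Applying this twice proves the claim about subarcs. ∎

## B. Proof of Theorem 1

Sufficiency is Proposition 1. For necessity we use two published results.

**Fact 1** (Mostert and Shields, 1957). *Let $\oplus$ be a continuous associative operation on $[0,1]$ with two-sided identity $0$ and two-sided absorbing element $1$. Suppose $s\oplus s\ne s$ for $0<s<1$. Then there are $M\in(0,\infty]$ and an increasing homeomorphism $h:[0,1]\to[0,M]$ with*
$$h(s\oplus t)=\min\{h(s)+h(t),M\}.$$
*In particular, $\oplus$ is commutative.*

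**Fact 2** (Narens, 1981; Alper, 1987). *Let $G$ be a group of increasing homeomorphisms of $\mathbb R$. Suppose that for all $a<b$ and $c<d$, exactly one element of $G$ sends $a$ to $c$ and $b$ to $d$. Then an increasing homeomorphism conjugates $G$ to the group of increasing affine maps.*

### B.1 Curves for pairs of features

Until Section B.5 we take $x'\le x$. An *interval* is a nondegenerate compact subinterval of some $X_i$, labelled with its feature.

By Dummy Consistency, the attributions for polynomials in $y_i,y_j$ depend only on $I=[x_i',x_i]$ and $J=[x_j',x_j]$. These attributions determine the projection of the path to $I\times J$. Call this projection $\Gamma(I,J)$. It has four properties.

- **(P1)** A subarc of $\Gamma(I,J)$ with nondegenerate projections $I',J'$ equals $\Gamma(I',J')$.
- **(P2)** For intervals $I,J,K$ of three different features, some monotone path $\Gamma(I,J,K)$ projects onto all three pair curves.
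- **(P3)** If $I_m\to I$, $J_m\to J$ and points $z_m\in\Gamma(I_m,J_m)$ converge to $z$, then $z\in\Gamma(I,J)$.
- **(P4)** $\Gamma([a,b],[c,d])$ contains neither $(b,c)$ nor $(a,d)$.

The first two follow from Proposition 2. For (P3), hold the other features constant and pass to the limit in the waypoint equation. For (P4), a path through $(b,c)$ would give the first feature zero attribution for $(y_i-a)(y_j-c)$. The other corner is similar.

Reversing the order on every $X_i$ preserves these properties. We call this *reversal*.

Pair curves determine the whole path. If two monotone paths have the same projections to all pairs of features, then every point of one is comparable with every point of the other, so the paths coincide.

### B.2 Stalls

A *stall* is a nondegenerate axis-parallel segment of a pair curve. For $I=[a,b]$ and $J=[c,d]$, let
$$\tau(I,J)=\min\{q:(b,q)\in\Gamma(I,J)\}.$$
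This is the position of $J$ when $I$ finishes. By (P4) it exceeds $c$. We say that $I$ *finishes early* against $J$ if $\tau(I,J)<d$. *Starting late* is the reversed notion.

Consider a stall on which the first coordinate equals $p$. If $p>a$, cutting the curve at the end of the stall gives an early finish, by (P1). If $p<b$, restarting it at the beginning of the stall gives a late start.

**Lemma 1.** *Suppose $q=\tau(I,J)<d$, and let $K=[e,f]$ belong to a third feature. Let $(a',c')$ be a point of $\Gamma(I,J)$ strictly before $(b,q)$. Then $a'<b$ and $c'<q$. The number $g=\tau([a',b],K)$ satisfies*
$$g=\tau([c',q],K),\qquad (q,g)\in\Gamma([c',d],K),$$
*and $g\to e$ as $(a',c')\to(b,q)$.*

*Proof.* Minimality of $q$ gives $a'<b$. If $c'=q$, the subarc from $(a',q)$ to $(b,d)$ would violate (P4). The same holds at every point before $(b,q)$. So $[a',b]$ and $[c',q]$ finish at the same point of $\Gamma([a',b],[c',q],K)$, which proves the first identity.

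On $\Gamma([a',b],[c',d],K)$, the first point with first coordinate $b$ is $(b,q,g)$. This proves the second assertion.

By (P1) we have $\tau([a',b],[e,g])=g$. The same argument with $[e,g]$ in place of $K$ therefore gives $(q,g)\in\Gamma([c',d],[e,g])$. If $g$ had a limit point $g_*>e$, then (P3) would give $(q,g_*)\in\Gamma([q,d],[e,g_*])$, contrary to (P4). ∎

**Lemma 2.** *If some interval finishes early, then early finishes occur for every ordered pair of features, and no interval starts late.*

*Proof.* By Lemma 1, an early finish for the features $(i,j)$ gives early finishes for $(i,k)$ and $(j,k)$, for every third feature $k$. A second application gives $(j,i)$. Repeating these steps reaches all ordered pairs.

Fix an interval $K$ of feature 3. By Lemma 1, some interval $I$ of feature 1 finishes before $K$ reaches its midpoint. Suppose a late start also occurs. By reversal, some interval $J$ of feature 2 is still at its left end after $K$ has passed its midpoint. On $\Gamma(I,J,K)$, the interval $I$ then finishes before $J$ starts, contrary to (P4). ∎

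Up to reversal, two cases remain. Either there are no stalls, or early finishes occur and late starts do not.

### B.3 Without stalls, the paths are straight

Here each $\Gamma(I,J)$ is the graph of an increasing homeomorphism $\varphi_{JI}:I\to J$. By (P2), $\varphi_{KJ}\varphi_{JI}=\varphi_{KI}$ for three different features.

**Charts.** Fix an interval $R$ of feature 1 and identify it with $[0,1]$. For $I$ outside feature 1, put $\theta_I=\varphi_{IR}$. For $I$ in feature 1, put $\theta_I=\varphi_{IJ}\varphi_{JR}$, where $J$ is any interval outside feature 1.

The choice of $J$ does not matter. If $J$ and $K$ lie in different features, both other than 1, then
$$\varphi_{IJ}\varphi_{JR}=\varphi_{IK}\varphi_{KJ}\varphi_{JR}=\varphi_{IK}\varphi_{KR}.$$
Two choices within one feature can both be compared with such a $K$.

We have $\theta_R=\mathrm{id}$ and $\varphi_{JI}=\theta_J\theta_I^{-1}$. By (P3), $\theta_I(t)$ is jointly continuous in $I$ and $t$. By (P1),
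$$\theta_I\circ\theta_S=\theta_{\theta_I(S)}\qquad\text{for every interval }S\subseteq[0,1].\tag{2}$$

Define $b*t=\theta_{[0,b]}(t)$ for $0<b\le1$, and $0*t=0$. This operation is continuous, and it is associative by (2). It has identity $1$ and absorbing element $0$. It has no other idempotents, because $\theta_{[0,b]}$ is injective.

Fact 1, with the endpoints exchanged, shows that $*$ is commutative. Hence $b\mapsto\theta_{[0,b]}(t)=\theta_{[0,t]}(b)$ is strictly increasing for $t>0$. Using (2) and reversal, we obtain
$$\theta_{[a,b]}(t)\text{ is strictly increasing in }a\text{ and in }b,\text{ for }0<t<1.\tag{3}$$

**Similarities.** Call an increasing homeomorphism $g$ between connected sets a *similarity* if $g\circ\theta_S=\theta_{g(S)}$ for every interval $S$ in its domain. By (2), there is exactly one similarity from $I$ onto $J$, namely $\theta_J\theta_I^{-1}$.

A similarity is determined on its whole domain by its values at two points $a<b$. On $[a,b]$ this was just noted. For $c>b$, write $b=\theta_{[a,c]}(t)$. Then $g(b)=\theta_{[g(a),g(c)]}(t)$, which determines $g(c)$ by (3). Points left of $a$ are treated in the same way.

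**A complete line.** To obtain a group, we enlarge $[0,1]$. Let $D=\theta_{[1/3,2/3]}$. Take copies $\Lambda_0,\Lambda_1,\dots$ of $[0,1]$, and embed each in the next by $D$. Their union $\Lambda$ is order-isomorphic to $\mathbb R$. Since $D$ is a similarity, each interval of $\Lambda$ inherits a well-defined chart. Continuity, (2) and (3) still hold.

The maps that identify the copy $\Lambda_{m+1}$ with the copy $\Lambda_m$ extend $D$ to a similarity of $\Lambda$ onto itself. It has a fixed point $o$ inside $\Lambda_0$, and no other, since it is not the identity. As $D(0)>0$ and $D(1)<1$, we have $D^m(y)\to o$ for all $y$, and $D^{-m}(y)\to+\infty$ for $y>o$.

Fix $a\in\Lambda$ and $0<t<1$. For large $m$,
$$\theta_{[a,D^{-m}(1)]}(t)=D^{-m}\big(\theta_{[D^m(a),1]}(t)\big).$$
The inner expression tends to $\theta_{[o,1]}(t)>o$, so both sides tend to $+\infty$. By continuity, $c\mapsto\theta_{[a,c]}(t)$ maps $(a,\infty)$ onto itself.

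Now let $g:[a,b]\to[a',b']$ be a similarity in $\Lambda$, and let $c>b$. Write $b=\theta_{[a,c]}(t)$, and choose $c'$ with $b'=\theta_{[a',c']}(t)$. The similarity from $[a,c]$ onto $[a',c']$ sends $b$ to $b'$, so it extends $g$. Extending to the left in the same way, we extend $g$ to all of $\Lambda$. The extension is onto, because $g^{-1}$ also extends and the composite fixes two points.

The similarities of $\Lambda$ onto itself therefore satisfy the hypothesis of Fact 2. We obtain a scale $w$ on $[0,1]$ in which every $\theta_S$, $S\subseteq[0,1]$, is affine.

By (2), the functions $w\circ\theta_I^{-1}$ for nested intervals of $X_i$ agree up to increasing affine maps. Normalized to agree on one fixed interval, they glue to a scale $u_i$ on $X_i$. Every $\varphi_{JI}=\theta_J\theta_I^{-1}$ is affine in these scales. Thus the paths are straight.

### B.4 With an early finish, the paths are serial

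By Lemma 2 there are no late starts. So each pair curve has no stall until one coordinate reaches its right end. Write $I\sim J$ if $\Gamma(I,J)$ has no stall at all. By (P2), this relation is transitive across three different features.

**Lemma 3.** *If $[a,p]\sim[c,q]$, then $\Gamma([a,p],[c,q])$ is an initial arc of $\Gamma([a,b],[c,d])$ for all $b\ge p$ and $d\ge q$.*

*Proof.* We first show that two curves with the same starting point share a nondegenerate initial arc. Fix features $k\ne j$ and an interval $K=[e,f]$ of feature $k$. Apply Lemma 1, with its notation, to an early finish for $(i,j)$, where $i$ is a third feature.

Since $c'<q<d$, the point $(q,g)$ is the only point of $\Gamma([c',d],K)$ over $q$. By (P3), $g$ varies continuously with $(a',c')$. It exceeds $e$ and tends to $e$. Hence every $g\in(e,f)$ close enough to $e$ equals $\tau(I',K)$ for some interval $I'$ of feature $i$.

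For such $g$, the curve $\Gamma(I',K)$ begins with $\Gamma(I',[e,g])$, which is the graph of a homeomorphism $\psi$. Let $J'$ be any interval of feature $j$. By (P2), the parts of $\Gamma(K,J')$ and of $\Gamma([e,g],J')$ with first coordinate below $g$ are both equal to
$$\{(\psi(s),r):(s,r)\in\Gamma(I',J'),\ s<\max I'\}.$$
So changing the right end of $K$ preserves some initial arc. The same holds for $J'$, and the claim follows.

Now consider the maximal common initial arc of the two curves in the statement. If it ended before $(p,q)$, its endpoint would be strictly below $(p,q)$ in both coordinates. Restarting both curves there by (P1) would prolong the common arc, a contradiction. ∎

**Lengths.** Take a path on which all features change, and cut it before any of them finishes. Its projections $R_1,\dots,R_n$ satisfy $R_j\sim R_k$ for $j\ne k$. Identify them all with $[0,1]$ through a parameter of this arc. Write $[s,r]_j$ for a subinterval of $R_j$.

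For an interval $I$ outside feature $j$, put $\ell(I)=\tau(I,R_j)\in(0,1]$. Give single points length zero. By (P1) and Lemma 3, for $0<s<1$,
$$\ell(I)=s\iff I\sim[0,s]_j .$$
Transitivity of $\sim$ shows that $\ell$ does not depend on $j$. By comparison with a third feature, it also shows that $I\sim J$ implies $\ell(I)=\ell(J)$.

For any $\bar b>b$, Lemma 3 shows that $\ell([a,b])$ is the unique height of $\Gamma([a,\bar b],R_j)$ over $b$. Hence $\ell([a,b])$ is continuous on $a\le b$, by (P3). It increases strictly with $b$ until it reaches $1$, and then stays there.

It is also nonincreasing in $a$. Indeed, for $a<a'$, the curve for $[a,\bar b]$ lies above the curve for $[a',\bar b]$ over the point $a'$. If the curves meet, they coincide from then on, by (P1).

**Adding lengths.** Put $\ell(s,r)=\ell([s,r]_j)$, which does not depend on $j$. Since $\ell(s,r)\le\ell(0,r)=r$, it is strictly increasing in $r\in[s,1]$. Define $s\oplus t$ as the unique $r\in[s,1]$ with
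$$\ell(s,r)=\min\{t,\ell(s,1)\}.$$
This operation has a closed graph, so it is continuous. It is nondecreasing in $t$, has identity $0$ and absorbing element $1$, and satisfies $s\oplus s>s$ for $0<s<1$.

We claim that if $I'$ begins where $I$ ends, then
$$\ell(I\cup I')=\ell(I)\oplus\ell(I').\tag{4}$$
This is clear if $s=\ell(I)$ equals $1$. Otherwise, Lemma 3 and (P1) show that $r=\ell(I\cup I')$ equals $\tau(I',[s,1]_j)$. If $r<1$, then $I'\sim[s,r]_j$, so $\ell(I')=\ell(s,r)$. If $r=1$, an initial piece $I''$ of $I'$ satisfies $I''\sim[s,1]_j$, so $\ell(I')\ge\ell(s,1)$. Both cases give (4).

To check associativity, let $p=s\oplus t$ and $r=p\oplus v$.

- If $r<1$, then (4) gives $\ell(s,r)=t\oplus v$.
- If $p<r=1$, then (4) gives $\ell(s,1)=t\oplus\ell(p,1)\le t\oplus v$.
- If $p=1$, then $\ell(s,1)\le t\le t\oplus v$.

In each case $s\oplus(t\oplus v)=r$.

Let $h$ be given by Fact 1. By (4), $h\circ\ell$ is additive under subdivision of any interval with $\ell<1$. By uniform continuity, every interval can be cut into finitely many such pieces. The sum of $h\circ\ell$ over the pieces does not depend on the subdivision, as a common refinement shows. These sums are the increments of a scale $u_i$ on each $X_i$.

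If $I\sim J$, subdividing their curve shows that the two scales have equal increments on $I$ and $J$. So both coordinates of a pair curve advance equally in these scales until one of them finishes. Thus the paths are serial. By reversal, a late start makes them reverse serial.

### B.5 Changes in both directions

**Lemma 4.** *The curves of a pair of features determine the type. They determine the two scales up to increasing affine maps, which have a common slope in the two serial types.*

*Proof.* The stalls reveal the type. Suppose that composing the two scales with $\psi$ and $\chi$ leaves the curves unchanged.

In the straight type, the midpoint of any interval is matched with the midpoint of a fixed interval of the other feature, both taken in the original scales. Hence
$$\rho=\frac{\psi(s+2\delta)-\psi(s+\delta)}{\psi(s+\delta)-\psi(s)}$$
depends on neither $s$ nor $\delta>0$. Doubling $\delta$ gives $\rho=\rho^2$. So $\rho=1$ and $\psi$ is affine. The same applies to $\chi$.

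In the serial types, $\psi(s+\delta)-\psi(s)=\chi(s'+\delta)-\chi(s')$ whenever both sides are defined. Thus both maps are affine, with the same slope. ∎

After reflecting coordinates, Sections B.1–B.4 apply to each sign pattern of $x-x'$. Two patterns that differ in one sign agree on some pair of features, since $n\ge3$. So all patterns have the same type.

Take $u_i^+$ from the all-positive pattern. By Lemma 4, the pattern in which only $k$ is negative can be normalized to use $u_i^+$ for all $i\ne k$. This defines $u_k^-$.

In the pattern where exactly $j$ and $k$ are negative, some feature $i$ is positive. Normalize its scale to $u_i^+$. Lemma 4, applied to $(i,j)$ and $(i,k)$, lets us take $u_j^-$ and $u_k^-$ as the scales of $j$ and $k$.

All pair curves, and hence all paths, are now given by (1). This proves Theorem 1. ∎

*Proof of Corollary 1.* Since a method determines its paths, Antisymmetry means that $\Gamma(x,x')$ is $\Gamma(x',x)$ traversed backwards. Backward traversal exchanges the two serial types, so the type is straight. By Lemma 4, $u_i^-$ is an increasing affine function of $u_i^+$, and may be replaced by it. The converse is immediate from (1). ∎

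## C. Proof of Theorem 2

**Necessity.** Proposition 2 and (P1)–(P3) hold as before.

First, $\Gamma(I,I)$ is the diagonal when two features carry the same interval. We use the excursion argument of Sundararajan et al. (2017) and Lerma and Lucas (2021). By (P1), an excursion from the diagonal is itself a curve $\Gamma(I',I')$. On it, the symmetric model $(y_i-y_j)^2$ has
$$A^i-A^j=2\int(y_i-y_j)(dy_i+dy_j)\ne0,$$
a contradiction. Applying (P2) with a repeated interval now shows that $\Gamma(I,J)$ does not depend on which features carry $I$ and $J$.

Write $[a,p]\prec[q,d]$ if their curve contains $(p,q)$. This means that the first interval finishes before the second starts. The relation is closed under limits of intervals, by (P3). It survives raising $a$ or lowering $d$, by (P1). We never have $I\prec I$. Moreover,
$$I\prec J\ \Longrightarrow\ I\prec[e,f]\ \text{ or }\ [e,g]\prec J\text{ for some }g\in(e,f].\tag{5}$$
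To see this, put $g=\tau(I,[e,f])$. If $g=e$, the first alternative holds. Otherwise consider the first point of $\Gamma(I,J,[e,g])$ at which $I$ has finished. There $[e,g]$ has finished and $J$ has not started.

*The outer endpoints do not matter.* Suppose $I\prec[q,d]$ holds for some but not all $d>q$, and take the largest such $d$. For $f>d$, (5) gives $[q,g]\prec[q,d]$ with $g\le f$. We must have $g>d$, since otherwise $[q,g]\prec[q,g]$. Letting $f\downarrow d$ gives $[q,d]\prec[q,d]$, a contradiction. By reversal, the left end of $I$ does not matter either.

We may therefore write $p\prec q$ for $[a,p]\prec[q,d]$. This relation is closed. It implies $p\le q$, since otherwise $[q,p]\prec[q,p]$.

*The levels.* Let $Z=\{z:z\prec z\}$, a closed set. We claim that
$$p\prec q\iff p\le z\le q\text{ for some }z\in Z.\tag{6}$$

Suppose $z\in Z$ and $p\le z\le q$. Apply (5) to $z\prec z$ with $e=q$. The second alternative would give $g\prec z$ with $g>z$, so $z\prec q$. The reversed form of this argument then gives $p\prec q$.

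Conversely, suppose $p\prec q$. Let $z\in[p,q]$ be the least point with $p\prec z$. For $e<z$, applying (5) to $[e,z]$ gives $g\prec z$ with $e<g\le z$. Letting $e\uparrow z$ gives $z\in Z$.

*The path visits $\kappa(z)$ for each $z\in Z$.* Otherwise it contains a point $y$ that is incomparable with $\kappa(z)$. Then $y_i<\min\{z,x_i\}$ and $y_j>\max\{z,x_j'\}$ for some $i,j$. Take the subarc that starts where coordinate $j$ equals $\max\{z,x_j'\}$ and ends where coordinate $i$ equals $\min\{z,x_i\}$. It contains $y$. But by (6), feature $i$ finishes on this subarc before feature $j$ starts, which excludes $y$.

*The layers.* By (6), property (P4) holds inside each component $W$ of $Y\setminus Z$. Sections B.2–B.4 give a type and scales on $W$. The scales can be taken equal to a single scale $u$, because every $\Gamma(I,I)$ is diagonal.

Suppose $z=\inf W\in Z$ and $u$ is unbounded below. Fix $b\in W$ and normalize $u(b)=0$. Let $a,a'\downarrow z$, with $u(a')=2u(a)$ in the straight type, or $u(a')=u(a)-1$ in the serial type. Eventually $\Gamma([a,b],[a',b])$ contains the off-diagonal point $(u^{-1}(-1),u^{-1}(-2))$. By (P3), so does $\Gamma([z,b],[z,b])$, a contradiction. Reversal gives the condition at $\sup W$.

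Under these conditions, the formulas (1) extend continuously to the ends of $W$ that lie in $Z$. By (P3) they describe the paths there too. Hence the method is layered.

**Sufficiency.** Subarcs and coordinate projections of layered paths are layered paths with the same data. Features with equal endpoints move together. This gives every axiom except Continuity.

For Continuity, let the endpoints converge, and take a convergent sequence of points on the corresponding paths. After passing to a subsequence, one of three things happens.

- The points are endpoints of their paths.
- They belong to the piece for one fixed $W$, where (1) is jointly continuous.
- They lie within $o(1)$ of points $\kappa(z_m)$, with $z_m$ converging in $Z$. This covers the remaining case, because distinct components that meet a fixed compact interval have lengths tending to zero.

In each case the limit lies on the limiting path. The arc-length parametrizations therefore converge uniformly, and the path integrals converge. ∎

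## D. Counter-Examples

Each example satisfies all the conditions of Corollary 1 except the one named, and is none of the methods of Section 3.

**Resumability.** The Shapley–Shubik method averages the $n!$ paths that change one feature at a time. When at least two features change, its measures $\mu_i$ are not supported on one monotone path. By Proposition 2 it is not resumable.

**Sensitivity(c).** On $\mathbb R^n$, let $\gamma_i(t)$ be the point between $x_i'$ and $x_i$ nearest to $t\cdot\operatorname{sign}(x_i-x_i')$, for $t\in\mathbb R$. This extends the level sweep to both directions. If feature 1 moves from $0$ to $1$ and feature 2 from $2$ to $3$, then feature 1 receives no credit for $y_1(y_2-2)$.

**Dummy Consistency.** Take pairwise disjoint ranges $X_i$. Let $\gamma(t)$ list the roots in $s$ of
$$(1-t)\prod_k(s-x_k')+t\prod_k(s-x_k),\qquad 0\le t\le1 .$$
Checking signs shows that one root lies between $x_i'$ and $x_i$ for each $i$. Each value strictly between them is a root for exactly one $t$, so the path is monotone. A subarc is again a linear interpolation of polynomials, so the method is resumable.

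The initial velocity of feature $i$ is
$$(x_i-x_i')\prod_{k\ne i}\frac{x_i'-x_k}{x_i'-x_k'} .$$
The ratio of the first two velocities depends on $x_3$. So does the projection of the path to the first two features, and Dummy Consistency fails.

**At least three features.** We adapt the plane of Moulton (1902). On $\mathbb R^2$, use the ordinary segment when $(x_1-x_1')(x_2-x_2')\ge0$. Otherwise use the path that is straight in the coordinates $(y_1^3,y_2^3)$. The two rules agree when a feature is constant. All the axioms hold, and the method also preserves symmetry.

The paths have no stalls, so only the straight type could describe them. By Lemma 4, the two patterns with equal signs force all four scales $u_i^\pm$ to be affine. The remaining paths would then be ordinary segments, which in general they are not.
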